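# Estimating the Number of Factors under Unknown Cross-Sectional and Serial Dependence: The Exact Minimal Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

How strong must the weakest factor be for the number of factors to be estimable? With $p$ series, $n$ observations and white idiosyncratic errors, the answer is $\sqrt{p/n}$, the level reached by adjusted correlation thresholding. We answer the question for the approximate factor model. Its errors form a stationary Gaussian process with unknown sparse autocovariance matrices, which need not separate into a cross-sectional and a temporal part. We give a variational formula for the minimal signal strength. Below this level no estimator is uniformly consistent, even if the law of the errors is known. Above it, one scale-invariant, polynomial-time estimator is uniformly consistent without knowing that law, whatever the factor paths and however strong the other factors. For separable errors the formula has a closed form. In general it depends on the number of factors. There are errors under which one factor of a given strength is always found, while $r$ factors, each stronger by a multiple exponential in $r$, cannot be reliably told from none.

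## 1 Introduction

Factor models attribute the co-movement of many series to a few common factors and leave the rest to idiosyncratic errors. In economic and financial panels these errors are correlated across series and over time, and their dynamics differ from one series to the next. Every application begins by choosing the number $K$ of factors. This paper determines how strong the factors must be for that choice to be possible.

Earlier work approaches the problem from three directions. The first assumes that the factors dominate the errors, as in Chamberlain and Rothschild (1983), Bai and Ng (2002) and Ahn and Horenstein (2013). Bai and Ng (2023), Choi and Yuan (2024) and Fan, Yan and Zheng (2024) study weaker loadings. These theories allow dependent errors, but need a diverging signal-to-noise ratio.

The second direction looks for eigenvalues outside the spectrum of the errors (Onatski, 2010; Dobriban and Owen, 2019; Donoho, Gavish and Romanov, 2023). Fan, Guo and Zheng (2022) made this approach scale invariant by correcting the eigenvalue-greater-than-one rule of Guttman (1954) and Kaiser (1960). When $p/n\to\rho$, they identified $1+\sqrt\rho$ as the minimal size of the $K$th eigenvalue of the correlation matrix, in line with the transition of Baik, Ben Arous and Péché (2005). Their observations are independent over time, and their lower bound concerns methods based on eigenvalues. They also require the idiosyncratic part of the correlation matrix to have norm at most one. If the factors have bounded total strength, that part has trace $p-O(1)$, so it must be almost the identity.

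The third direction is information theoretic. Onatski, Moreira and Hallin (2014) and Perry et al. (2018) treat white noise. Zhang and Mondelli (2024) treat a known separable covariance and a rank-one signal with independent coordinates. Known variance profiles are studied by Guionnet et al. (2022), Pak, Ko and Krzakala (2023) and Bandeira et al. (2024). Multi-view models are studied by Yang, Sen and Lu (2026) and Du, Hu and Lepsveridze (2026). In this literature the noise law is specified and the signal is drawn from a prior.

To our knowledge, no exact answer is available for the model used in practice, where the error covariance is unknown and not separable, the loadings and factors are arbitrary, and the target is $K$ itself. The contributions of this paper are as follows.

- First, we define a number $v_r$ by a variational formula in the error covariance, and prove that it is the minimal signal strength for counting up to $r$ factors. No estimator is uniformly consistent below $v_r$ (Theorem 3). One estimator, which knows neither the error covariance nor the scales, is uniformly consistent above it (Theorem 4).

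- Second, we evaluate and bound $v_r$ (Theorem 1). It equals $\|\Psi\|_F\|\Phi\|_F/n$ for separable errors with cross-sectional correlation $\Psi$ and temporal correlation $\Phi$. It never exceeds $(n^{-1}\sum_h\|\Psi_h\|_F^2)^{1/2}$, where $\Psi_h$ are the autocorrelation matrices. Factors far inside the spectrum of the errors can therefore be counted.

- Third, we show that the minimal signal strength depends on the number of factors (Theorem 5). Even for mutually independent error series, $v_2$ can exceed $v_1$, and $v_r/v_1$ can be exponentially large in $r$. A theory of rank-one signals thus cannot settle the problem.

The main step is a duality, proved in Appendix D. A common component either becomes visible after a linear filter built from the error autocovariances, or it imitates an undetectable Gaussian signal. Filters change ranks, so a further argument is needed to turn visibility into an exact count.

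Section 2 sets up the model and the formula. Section 3 studies adjusted eigenvalues of filtered data. Section 4 proves the lower and upper bounds, Section 5 gives the examples, and Section 6 concludes. Technical proofs are in the appendices.

## 2 High Dimensional Factor Model

We observe
$$
y_t=\alpha+D(Bf_t+\epsilon_t)\in\mathbb R^p,\qquad t=1,\dots,n,
$$
where the intercept $\alpha$ and the positive diagonal matrix $D$ are unknown. The factors are nonrandom and have sample mean zero. Random factors independent of the errors are covered by conditioning. Put
$$
M=n^{-1/2}B(f_1,\dots,f_n),\qquad E=n^{-1/2}(\epsilon_1,\dots,\epsilon_n),\qquad K=\operatorname{rank}M .
$$
Write $s_j(\cdot)$ for singular values in decreasing order, and $\nu(N;x)=\#\{j:s_j(N)>x\}$. The **signal strength** is $s_K(M)^2$. For white errors and diffuse weak factors it is asymptotically the $K$th eigenvalue of the correlation matrix minus one.

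Fix $c_0,c_1>0$, $q\in(0,1)$, an integer $r\ge1$, and a sequence $\mu_n\to0$ with $\mu_n\ge n^{-1/3}$.

- **Condition C1:** $(\epsilon_t)$ is centred, stationary and Gaussian. Its autocovariances $\Psi_h=\mathbb E\epsilon_{t+h}\epsilon_t^T$ satisfy $\operatorname{diag}\Psi_0=I$ and $\sum_h\Psi_he^{-ih\omega}\succeq c_0I$ for all $\omega$.
- **Condition C2:** For all $h\in\mathbb Z$, $\|\Psi_h\|\le c_1(1+|h|)^{-2}$ and $\max_i\sum_j|\Psi_{h,ij}|^q\le c_1$.
- **Condition C3:** $K\le r$. The rows of $M$ have norm at most $c_1$. The rows of the orthogonal projection onto the column space of $M$ have norm at most $\mu_n$.
- **Condition C4:** $p/n\to\rho\in(0,\infty)$.

Condition C3 separates factors from sparse errors by requiring that no single series dominate a factor. It allows any mixture of bounded, slowly diverging and pervasive strengths, and it does not restrict the dynamics of the factors.

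Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the model. "With high probability" (w.h.p.) means with probability tending to one, uniformly over models satisfying C1–C4.

Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}A^TB$. We write $A\otimes B$ for the map $X\mapsto AXB^T$, and $\operatorname{Cov}(W)$ for the map $X\mapsto\mathbb E[W\langle W,X\rangle]$. Let $T_h$ be the $n\times n$ matrix with entries $1(t-s=h)$. Then
$$
\operatorname{Cov}(E)=\mathcal C/n,\qquad \mathcal C=\sum_h\Psi_h\otimes T_h,\qquad c_0I\preceq\mathcal C\preceq CI .
$$
For $\mathcal K=\sum_iA_i\otimes B_i$ define
$$
\|\mathcal K\|_\star=\sup_{\|X\|_F=\|Y\|_F=1}\sum_i\langle A_i,X\rangle\langle B_i,Y\rangle .
$$
This is the operator norm of the rearrangement of Van Loan and Pitsianis (1993). The **radius** of a centred random matrix is $\operatorname{rad}(W)=\|\operatorname{Cov}(W)\|_\star^{1/2}$.

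**Lemma 1.**

(a) $\|\sum_iA_i\otimes B_i\|_\star^2$ is the largest eigenvalue of the product of the Gram matrices $(\langle A_i,A_j\rangle)$ and $(\langle B_i,B_j\rangle)$. Also $\|\mathcal K\|_\star\le\|\mathcal K\|_F$.

(b) $\|\mathcal J_1^*\mathcal J_2\|_\star^2\le\|\mathcal J_1^*\mathcal J_1\|_\star\|\mathcal J_2^*\mathcal J_2\|_\star$. If $0\preceq\mathcal K\preceq\mathcal K'$, then $\|\mathcal K\|_\star\le\|\mathcal K'\|_\star$.

(c) The radius is a seminorm, and $\operatorname{rad}(\operatorname{diag}(W_1,\dots,W_m))\le\max_i\operatorname{rad}(W_i)$. The maps $Y\mapsto\mathbb EWYW^T$ and $X\mapsto\mathbb EW^TXW$ have norm $\operatorname{rad}(W)^2$ with respect to the Frobenius norm.

**Definition of the minimal signal strength.** A *scheme* of rank $k$ is a map $J=\sum_{a=1}^kG_a\otimes H_a$, with $G_a\in\mathbb R^{p\times pk}$ and $H_a\in\mathbb R^{n\times nk}$, whose Gram matrices $\Gamma=(\langle G_a,G_b\rangle/p)$ and $\Delta=(\langle H_a,H_b\rangle/n)$ are positive definite. Put
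$$
v(J)=\lambda_{\min}(\Gamma\Delta),\qquad \kappa(J)=\frac1p\|J^*\mathcal C^{-1}J\|_\star,\qquad
v_r=\sup_{J\text{ of rank at most }r}\frac{v(J)}{\kappa(J)}. \tag{1}
$$

For independent $g\sim N(0,I_{pk}/p)$ and $z\sim N(0,I_{nk}/n)$, the matrix $J(gz^T)=\sum_a(G_ag)(H_az)^T$ is a random common component. Its typical strength is $v(J)$, and $\kappa(J)$ measures how visible it is through the errors.

**Theorem 1.** *Under C1–C2,*
$$
\frac{p}{\|\mathcal C^{-1}\|_\star}\le v_1\le v_r\le\frac{\|\mathcal C\|_\star}{n}\le\Big(\frac1n\sum_h\|\Psi_h\|_F^2\Big)^{1/2}.
$$
*If $\mathcal C=\Psi\otimes\Phi$, then $v_r=\|\Psi\|_F\|\Phi\|_F/n$ for every $r$.*

Under C4 it follows that $c\le v_r\le C$. White errors give $v_r=\sqrt{p/n}$. In the separable case, the leftmost quantity is the threshold of Zhang and Mondelli (2024) for independent coordinates. The next lemma shows that bounded schemes suffice in (1).

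**Lemma 2.** *For every $\varepsilon\in(0,1/2)$ there is $L$, independent of $n$ and of the model, such that some scheme of rank at most $r$ has $\|G_a\|,\|H_a\|\le L$, $\ \Gamma,\Delta\succeq cI$, $\ \kappa(J)\le1$ and $v(J)\ge(1-\varepsilon)v_r$.*

## 3 Properties of Filtered Data under the Factor Model

### 3.1 Spectral properties

Let $Z=N+W$, with $N$ deterministic and $W$ centred Gaussian, and put
$$
\mathfrak B=\begin{pmatrix}I+\mathbb EWW^T&-Z\\-Z^T&I+\mathbb EW^TW\end{pmatrix}.
$$
Its number of negative eigenvalues, $\operatorname{neg}(\mathfrak B)$, equals the number of eigenvalues greater than one of
$$
(I+\mathbb EWW^T)^{-1}Z(I+\mathbb EW^TW)^{-1}Z^T .
$$
The correction is that of the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014). For white errors and $Z=(M+E)/\sqrt x$, it compares the sample eigenvalues with $(1+x)(1+p/(nx))$. This is the bias correction of Fan, Guo and Zheng (2022) at the population eigenvalue $1+x$.

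**Theorem 2.** *Fix $C\ge1$ and $\eta\in(0,1/2)$. Suppose that the dimensions of $W$ are at most $Cn$, that $\|\operatorname{Cov}(W)\|\le C/n$ and $\operatorname{rad}(W)\le1-\eta$, and that $N$ has rank and norm at most $C$. There is $c=c(C,\eta)>0$ such that, with probability tending to one uniformly in $N$ and the law of $W$, every symmetric $\mathfrak B'$ with $\|\mathfrak B'-\mathfrak B\|\le c$ satisfies*
$$
\nu(N;1+\eta)\le\operatorname{neg}(\mathfrak B')\le\nu(N;1-\eta).
$$

### 3.2 Estimating the correction

We first estimate the scales and the autocovariances by thresholding residuals, following Bickel and Levina (2008) and Fan, Liao and Mincheva (2013). Let $\Pi_0=I-\mathbf 1\mathbf 1^T/n$.

Centre the rows of the data matrix and scale them to unit length. Call the result $X^\circ$, so that $X^\circ X^{\circ T}$ is the sample correlation matrix. Delete the singular components of $X^\circ$ with singular value above $\mu_n^{-1/2}$, which leaves a residual $R^\circ$. Divide row $i$ of both $X^\circ$ and $R^\circ$ by the norm of row $i$ of $R^\circ$, obtaining $Y$ and $R$. Finally, let $\hat\Psi_h$ be $RT_hR^T$ with all entries of modulus below $\mu_n^{1/3}$ set to zero.

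**Lemma 3.** *W.h.p., $\|E\|\le C$ and $Y=\Theta(M+E\Pi_0)$ for a diagonal $\Theta$ with $\|\Theta-I\|\le C\mu_n^{1/2}$. For each fixed $h$, w.h.p. $\|\hat\Psi_h-\Psi_h\|\le C\mu_n^{(1-q)/3}$.*

A **filter** is a finite sum $\mathcal F=\sum_iP_i\otimes Q_i$. Each $P_i$ is a column of $d$ noncommutative polynomials in the $\Psi_h$, and each $Q_i$ is a column of $d'$ polynomials in the $T_h$. The polynomials do not depend on $n$. A filter maps $p\times n$ matrices to $dp\times d'n$ matrices.

Truncating the lags and a Neumann series gives, for each $\varepsilon>0$, a self-adjoint filter $\mathcal P$ with $d=d'=1$ such that, for all models,
$$
\|\mathcal C^{1/2}\mathcal P\mathcal C^{1/2}-I\|\le\varepsilon. \tag{2}
$$

We now define an empirical count for a filter. Given $b>0$, put $\hat k=\nu(Y;b)$. Let $\hat\Pi$ project away from the leading $\hat k$ left singular vectors of $Y$. Let $\hat\Pi'$ project away from the leading $\hat k$ right singular vectors and from $\mathbf 1$. Let $\hat{\mathcal F}$ be $\hat\Pi\otimes\hat\Pi'$ followed by $\mathcal F$ evaluated at $(\hat\Psi_h)$. Given a lag cutoff $h_0$, write
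$$
\frac1n\hat{\mathcal F}\Big(\sum_{|h|\le h_0}\hat\Psi_h\otimes T_h\Big)\hat{\mathcal F}^*=\sum_iA_i\otimes B_i .
$$
Define the estimated radius and the **adjusted count** by
$$
\widehat{\operatorname{rad}}(\mathcal F)=\Big\|\sum_iA_i\otimes B_i\Big\|_\star^{1/2},\qquad
\hat\nu(\mathcal F)=\operatorname{neg}\begin{pmatrix}I+\sum_iA_i\operatorname{tr}B_i&-\hat{\mathcal F}Y\\-(\hat{\mathcal F}Y)^T&I+\sum_iB_i\operatorname{tr}A_i\end{pmatrix}.
$$
Let $M_k$ denote $M$ with its $k$ leading singular components deleted.

**Lemma 4.** *Fix a filter $\mathcal F$, $\eta\in(0,1/2)$ and $b>0$. If the constants $b'>b$ and $h_0$ are large enough, then w.h.p. either $Y$ has a singular value in $(b,b')$, or all of the following hold:*

(i) $\hat k\le K$;

(ii) $|\widehat{\operatorname{rad}}(\mathcal F)-\operatorname{rad}(\mathcal FE)|\le\eta$;

(iii) *if $\widehat{\operatorname{rad}}(\mathcal F)\le1-2\eta$, then $\nu(\mathcal FM_{\hat k};1+\eta)\le\hat\nu(\mathcal F)\le\nu(\mathcal FM_{\hat k};1-\eta)$.*

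**Remark 1.** Take $\mathcal F$ to be a multiple of the identity with radius just below one. By Lemma 4, $\hat k+\hat\nu(\mathcal F)$ then counts the factors down to strength $\operatorname{rad}(E)^2=\|\mathcal C\|_\star/n$. By Theorem 1, this level equals $v_r$ for separable errors. General errors require the other filters.

## 4 Minimum Signals and Optimal Estimation

### 4.1 Minimal signal strength

**Theorem 3.** *Fix $\delta\in(0,1)$ and any sequence of error laws satisfying C1, C2 and C4. Let $\mathcal M_n$ consist of the pairs $(\alpha,M)$ satisfying C3 for which $K=0$ or $s_K(M)^2\ge(1-\delta)v_r$. Then*
$$
\liminf_{n\to\infty}\ \inf_{\hat K}\ \sup_{\mathcal M_n}P(\hat K\ne K)>0,
$$
*even if $\hat K$ may use $D$ and all the $\Psi_h$.*

**Proof.** We use a conditional second moment, as in Perry et al. (2018). Take $D=I$. By Lemma 2 and rescaling, there is a bounded scheme $J$ of some rank $k\le r$ with $\kappa(J)\le1-\delta/4$ and $v(J)\ge(1-\delta/2)v_r$. With $g,z$ as in Section 2, put
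$$
M_J=J(gz^T),\qquad \mathcal I=J^*\mathcal C^{-1}J,\qquad N=\sqrt{n/p}\;\mathcal I(gz^T).
$$
Then $\|N\|_F\le C$ w.h.p. We claim that $\|N\|=\kappa(J)+o_P(1)$.

Suppose first that $\mathcal I=\sum_iA_i\otimes B_i$ has boundedly many bounded terms. Then $\|\sum_i(A_ig)(B_iz)^T\|^2$ is the largest eigenvalue of the product of the Gram matrices of $(A_ig)$ and $(B_iz)$. These concentrate at $(\langle A_i,A_j\rangle/p)$ and $(\langle B_i,B_j\rangle/n)$, so Lemma 1(a) gives the claim. In general, replace $\mathcal C^{-1}$ by the filter in (2). This changes both $\|N\|$ and $\kappa(J)$ by $O(\varepsilon)$ w.h.p., and $\varepsilon$ is arbitrary.

The Gram matrices of $(G_ag)$ and $(\Pi_0H_az)$ concentrate at $\Gamma$ and $\Delta$, and the coordinates of $G_ag$ are $O(\sqrt{\log n/n})$ w.h.p. Hence there is an event $\Omega$, with $P(\Omega)\to1$, on which:

- $M=M_J\Pi_0$ has rank $k$, satisfies C3 and has strength at least $(1-\delta)v_r$;
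- $\|N\|\le1-\delta/8$ and $\|N\|_F\le C$.

The remainder $M_J-M$ is an intercept. Let $P_0$ be the law of $E$, and $P_1$ the law of $M_J+E$ given $\Omega$. Let $M_J'=J(g'z'^T)$ be an independent copy of $M_J$. Since
$$
n\langle M_J,\mathcal C^{-1}M_J'\rangle=(\sqrt p\,g')^TN(\sqrt n\,z'),
$$
dropping the conditioning on the copy and integrating over it gives
$$
\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2\le\frac{\mathbb E\big[1_\Omega\, e^{n\langle M_J,\mathcal C^{-1}M_J'\rangle}\big]}{P(\Omega)^2}
=\frac{\mathbb E\big[1_\Omega\det(I-N^TN)^{-1/2}\big]}{P(\Omega)^2}\le C .
$$
Therefore $P_1(\hat K=k)\le\{CP_0(\hat K\ne0)\}^{1/2}$, and the two error probabilities cannot both be small. ∎

### 4.2 Optimal estimation

A filter can multiply the rank of $M$, so an adjusted count may exceed $K$. Differences of counts avoid this problem. If two filters differ by a single term $P\otimes Q$, the filtered signals differ by a matrix of rank at most $K$. The key lemma says that above $v_K$ some such pair realizes the full difference $K$.

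**Lemma 5.** *Consider a sequence of models in which $K\ge1$ is constant, $\|M\|$ is bounded, and $\liminf s_K(M)^2/v_K>1$. There are $\theta>0$ and filters $\mathcal L$ and $\mathcal L'=\mathcal L+P\otimes Q$ with rational coefficients such that, along a subsequence,*
$$
\operatorname{rad}(\mathcal LE),\ \operatorname{rad}(\mathcal L'E)\le1-\theta,\qquad
\nu(\mathcal L'M;1+\theta)-\nu(\mathcal LM;1-\theta)\ge K .
$$

**Summary of method.** A *probe* is a tuple $(\mathcal L,\mathcal L',\eta,b)$. Here $\mathcal L$ and $\mathcal L'=\mathcal L+P\otimes Q$ are rational filters, $\eta\in(0,1/3)$ is rational, and $b\in\mathbb N$. Put
$$
\mathcal L_+=(1+3\eta)\mathcal L,\qquad \mathcal L'_-=\mathcal L'/(1+3\eta),
$$
and choose $b'$ and $h_0$ by Lemma 4 for these two filters. The probe returns
$$
\hat k+\hat\nu(\mathcal L'_-)-\hat\nu(\mathcal L_+) \tag{3}
$$
if $Y$ has no singular value in $(b,b')$ and both estimated radii are at most $1-2\eta$. Otherwise it returns zero. Enumerate the countably many probes once and for all. Let $\hat K$ be the maximum of zero and the values returned by the first $m_n$ probes.

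**Theorem 4.** *There is a sequence $m_n\to\infty$, depending only on the constants and sequences in C1–C4, for which $\hat K$ is computable in polynomial time, is invariant to $\alpha$ and $D$, and satisfies:*

(i) $\sup P(\hat K>K)\to0$, *the supremum being over all models satisfying C1–C4;*

(ii) *for every $\delta>0$, $\sup P(\hat K\ne K)\to0$, the supremum being over those models with $K=0$ or $s_K(M)^2\ge(1+\delta)v_K$.*

Since $v_K\le v_r$, Theorems 3 and 4 identify $v_r$ as the exact minimal signal strength for every error law in the class. Not knowing that law costs nothing.

**Proof.** Invariance holds because $\hat K$ is a function of $X^\circ$.

Fix a probe. By Lemma 4, w.h.p. it either returns zero or returns at most
$$
\hat k+\nu\big(\mathcal L'M_{\hat k};(1+3\eta)(1-\eta)\big)-\nu\Big(\mathcal LM_{\hat k};\frac{1+\eta}{1+3\eta}\Big).
$$
The first threshold is at least one and the second is at most one. By interlacing, the display is therefore at most
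$$
\hat k+\nu(\mathcal L'M_{\hat k};1)-\nu(\mathcal LM_{\hat k};1)\le\hat k+\operatorname{rank}(PM_{\hat k}Q^T)\le K .
$$
So for each fixed $m$, w.h.p. none of the first $m$ probes exceeds $K$. The same holds for $m=m_n$ if $m_n\to\infty$ slowly enough. Each probe requires a fixed number of operations on matrices of size $O(n)$, so a slow $m_n$ also gives polynomial time. This proves (i).

If (ii) fails, there is a sequence of admissible models along which $P(\hat K<K)$ stays away from zero. Pass to a subsequence on which $K$ is constant, the leading $k$ singular values of $M$ diverge, and the others are bounded. Choose $b$ large. By Lemma 3, for every fixed $b'$, w.h.p. $\hat k=k$ and $Y$ has no singular value in $(b,b')$.

If $k=K$, the probe with zero filters returns $K$. Otherwise apply Lemma 5 to $M_k$, using $v_{K-k}\le v_K$, and take $\eta$ small relative to $\theta$. By Lemma 4(ii), the radius conditions hold w.h.p. By Lemma 4(iii), the value (3) is then at least $k+(K-k)=K$.

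In both cases the probe is eventually among the first $m_n$, a contradiction. ∎

## 5 Examples

Suppose first that the errors are serially independent and have correlation $1/2$ within disjoint blocks of $d$ series. Then $\Psi_0$ has $p/d$ eigenvalues equal to $(d+1)/2$, so the eigenvalue-greater-than-one rule counts order $p$ factors. Theorem 1 gives $v_r=\frac12\sqrt{(d+3)p/n}$. Factors of strength of order $\sqrt d$ can be counted among idiosyncratic eigenvalues of order $d$.

Without separability a new phenomenon appears.

**Theorem 5.** *Let $p/n\to\rho$. There are mutually independent error series, satisfying C1–C2 for suitable constants, with $\liminf v_2/v_1>1.05$. There is an absolute $c>0$ such that, for every large $r$, some such errors have $\liminf v_r/v_1\ge e^{cr}$.*

**Proof.** *Reduction to a variance profile.* Replace $T_h$ in $\mathcal C$ by the cyclic shift of lag $h$, obtaining $\mathcal C^\circ$ with the same spectral bounds. By C2, $\|\mathcal C-\mathcal C^\circ\|_F=O(\sqrt p)$. Hence $\kappa(J)$ changes by $o(1)$, uniformly over bounded schemes. By Lemma 2, whose proof uses only the spectral bounds, $v_r$ also changes by $o(1)$.

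Formula (1) is invariant under orthogonal changes of basis in time. For independent series, $\mathcal C^\circ$ acts in the real Fourier basis by multiplying each entry by the spectral density of that series at that frequency.

*Construction.* Take unit vectors $e_1,\dots,e_m$ and $e_1',\dots,e_m'$ in $\mathbb R^r$ with
$$
\sum_ie_ie_i^T=\sum_je_j'e_j'^T=(m/r)I,
$$
such that every $e_i$ is orthogonal to the same number of the $e'_j$. Split the series into $m$ groups of sizes $p/m+O(1)$, and split $[0,\pi]$ into $m$ equal bands.

Let $0\le\chi_j\le1$ be translates of one smooth bump, with $\chi_j$ supported inside band $j$ and equal to one on its middle fraction $1-\varepsilon$. Give group $i$ the even spectral density
$$
\varepsilon+(1-\varepsilon)\sum_{j:\ e_i\not\perp e_j'}\chi_j .
$$
All series have the same variance. Normalizing it to one does not affect $v_r/v_1$, and C1–C2 then hold.

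*Rank $r$.* Let $G_a$ be diagonal, with entry $\sqrt r\,(e_i)_a$ on group $i$. Let $H_a$ be diagonal in the Fourier basis, with entry $\sqrt r\,(e_j')_a$ on the middle of band $j$ and zero elsewhere. Pad both with zero columns. Then $\Gamma\to I$ and $\Delta\to(1-\varepsilon)I$.

The map $J^*(\mathcal C^\circ)^{-1}J$ multiplies entries by $r^2\langle e_i,e_j'\rangle^2$ or by zero, because $J$ vanishes on the blocks with $e_i\perp e_j'$. Its $\star$-norm is the operator norm of the array of multipliers. The row and column averages of this array are at most $r+o(1)$, so the norm is at most $(r+o(1))\sqrt{np}$. Thus
$$
\liminf v_r\ge(1-\varepsilon)\sqrt\rho/r. \tag{4}
$$

*Rank one.* Let $J=G\otimes H$ with $\|G\|_F^2=p$ and $\|H\|_F^2=n$, so that $v(J)=1$. Let $\gamma_i$ be the fraction of $\|G\|_F^2$ in the rows of group $i$, and $\gamma'_j$ the fraction of $\|H\|_F^2$ in band $j$. Since $(\mathcal C^\circ)^{-1}\succeq I$, Lemma 1(b) gives
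$$
\kappa(J)\ge\frac{\|GG^T\|_F\|HH^T\|_F}{p}\ge(1-o(1))\frac{m\|\gamma\|\|\gamma'\|}{\sqrt\rho}.
$$
The second inequality keeps only the diagonal blocks and applies the Cauchy–Schwarz inequality. If $e_i\perp e_j'$, retaining only block $(i,j)$ of $(\mathcal C^\circ)^{-1}$ gives $\kappa(J)\ge c\gamma_i\gamma_j'/\varepsilon$.

Let $N_0$ be the largest value of $|A||A'|$ over index sets $A,A'$ containing no orthogonal pair $(e_i,e_j')$. If $\kappa(J)$ stays bounded as $\varepsilon\to0$, every limit of $(\gamma,\gamma')$ is supported on such a pair of sets. Such a limit has $\|\gamma\|\|\gamma'\|\ge N_0^{-1/2}$. Hence
$$
\limsup_{\varepsilon\to0}\limsup_{n\to\infty}v_1\le\sqrt{\rho N_0}/m. \tag{5}
$$

*Choice of vectors.* By (4) and (5), $\liminf v_r/v_1$ exceeds any number below $m/(r\sqrt{N_0})$ once $\varepsilon$ is small.

For $r=2$, take $e_i$ at angles $\pi i/3$, $i=1,2,3$, and $e_i'\perp e_i$. Then $N_0=2$, and the bound is $3/(2\sqrt2)>1.06$.

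For $r=d-1$ with $4\mid d$, let both families consist of the normalized vectors in $\{\pm1\}^d$ with zero sum. They span a space of dimension $r$, satisfy the conditions above by symmetry, and number $m\ge2^d/(d+1)$. Two of them are orthogonal exactly when their positive sets share $d/4$ points.

Frankl and Rödl (1987) proved that two families of subsets of $\{1,\dots,d\}$ with no cross-intersection of size $d/4$ have product of sizes at most $(4-c')^d$, for an absolute $c'>0$. So $m/(r\sqrt{N_0})$ grows exponentially. Other values of $r$ follow because $v_r$ is nondecreasing. ∎

The factors hide by cancelling one another exactly where the errors are small, which a single factor cannot do. Orthogonality patterns of this kind also separate quantum from classical communication (Buhrman, Cleve and Wigderson, 1998).

## 6 Conclusions

The minimal signal strength for counting factors under stationary Gaussian errors with unknown sparse autocovariances is given by (1). It is attained by applying an adjusted eigenvalue-greater-than-one rule to filtered data and comparing the resulting counts. It reduces to $\sqrt{p/n}$ for white errors and to a product of Frobenius norms for separable errors. In general it depends on how many factors may be present.

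The results are asymptotic. The sequence $m_n$ comes from a diagonal argument, and we give no rate for it and no finite-sample evaluation. Selecting a few effective filters from the data is the main practical problem left open. We also keep $r$ fixed, and we count static factors rather than the shocks that drive them.

## Appendix A. Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** The number $\|\mathcal K\|_\star$ is the operator norm of $\sum_i\operatorname{vec}(A_i)\operatorname{vec}(B_i)^T$, whose entries are those of $\mathcal K$ rearranged. This gives (a).

For (b), use the singular value decomposition to write $X=X_1X_2^T$ with $X_1X_1^T=|X^T|$ and $X_2X_2^T=|X|$, where $|X|=(X^TX)^{1/2}$. Do the same for $Y$. Then
$$
\langle\mathcal J_1^*\mathcal J_2,X\otimes Y\rangle=\langle\mathcal J_1(X_1\otimes Y_1),\mathcal J_2(X_2\otimes Y_2)\rangle ,
$$
and by the Cauchy–Schwarz inequality this is at most
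$$
\langle\mathcal J_1^*\mathcal J_1,|X^T|\otimes|Y^T|\rangle^{1/2}\,\langle\mathcal J_2^*\mathcal J_2,|X|\otimes|Y|\rangle^{1/2}.
$$
This proves the inequality. Taking $\mathcal J_1=\mathcal J_2$ shows that for $\mathcal K\succeq0$ the supremum may be restricted to $X,Y\succeq0$, which gives monotonicity.

For (c), note that $\langle\operatorname{Cov}(W),X\otimes Y\rangle=\langle X,\mathbb EWYW^T\rangle$, which gives the last assertion. For $X,Y\succeq0$ this quantity is $\mathbb E\|X^{1/2}WY^{1/2}\|_F^2$, so the radius is a supremum of seminorms. For block-diagonal $W$, part (b) bounds the quantity by
$$
\sum_{i,j}\operatorname{rad}(W_i)\operatorname{rad}(W_j)\|X_{ij}\|_F\|Y_{ij}\|_F\le\max_i\operatorname{rad}(W_i)^2 . \qquad ∎
$$

**Proof of Theorem 1.** The scheme $I\otimes I$ gives the first inequality, and the second is trivial. Lemma 1(a), and Lemma 1(b) with $\mathcal J_1=\mathcal C^{1/2}$ and $\mathcal J_2=\mathcal C^{-1/2}J$, give
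$$
np\,\lambda_{\max}(\Gamma\Delta)=\|J\|_\star^2\le p\,\kappa(J)\|\mathcal C\|_\star. \tag{6}
$$
This proves the third inequality. The fourth follows from $\|\mathcal C\|_F^2\le n\sum_h\|\Psi_h\|_F^2$.

If $\mathcal C=\Psi\otimes\Phi$, the scheme $J=\Psi\otimes\Phi$ has $v(J)=\|\mathcal C\|_\star^2/(np)$ and $\kappa(J)=\|\mathcal C\|_\star/p$. So it attains the upper bound $\|\mathcal C\|_\star/n=\|\Psi\|_F\|\Phi\|_F/n$. ∎

**Proof of Lemma 2.** Take $J$ with $\kappa(J)=1$ and $v(J)\ge(1-\varepsilon/2)v_r$. Changing basis among the $G_a$, and dually among the $H_a$, leaves $J$ and $v(J)$ unchanged. We may therefore assume $\Gamma=\Delta=\operatorname{diag}(\sigma_a)$. By (6) and the lower bound on $v_r$, we have $c\le\sigma_a\le C$.

Put $X=\sum_aG_a^TG_a$. Since $\mathcal C^{-1}\succeq cI$,
$$
p\ge c\|J^*J\|_\star\ge c\,\frac{\langle J^*J,X\otimes I\rangle}{\|X\|_F\sqrt{nk}}
=c\,\frac{n\sum_a\sigma_a\langle G_a^TG_a,X\rangle}{\|X\|_F\sqrt{nk}}\ge c\sqrt n\,\|X\|_F .
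$$
Thus $\|X\|_F^2\le Cp$. Multiply every $G_a$ on the right by the spectral projection $1(X\le L^2)$. This makes $\|G_a\|\le L$, does not increase $\kappa$, and changes $\Gamma$ by at most $p^{-1}\operatorname{tr}[X1(X>L^2)]\le C/L^2$. Do the same for the $H_a$, and take $L$ large. ∎

## Appendix B. Proof of Theorem 2

We use the following result of Bandeira, Boedihardjo and van Handel (2023); see also Theorem 2.2 of Bandeira et al. (2024).

*Let $X=X_0+\sum_i\gamma_iX_i$ be a symmetric $d\times d$ matrix with independent standard normal $\gamma_i$. Let $X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes s_i$ with free semicircular $s_i$. Put $\sigma^2=\|\sum_iX_i^2\|$ and $w^2=\|\operatorname{Cov}(X)\|$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within*
$$
C\{(\sigma w)^{1/2}(\log d)^{3/4}+wt\}
$$
*of the spectrum of $X_{\rm free}$, where $C$ is universal.*

In this appendix $\otimes$ is the ordinary tensor product. Let $\tilde W=\sum_i\gamma_iX_i$ and $\tilde N$ be the symmetric dilations of $W$ and $N$, and put $\mathcal S(A)=\mathbb E\tilde WA\tilde W$. For symmetric $S$ of bounded rank and norm, define
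$$
\mathfrak B(S)=I+\mathcal S(I)-\tilde W-S,
$$
so that $\mathfrak B=\mathfrak B(\tilde N)$. Here $\sigma=O(1)$ and $w=O(n^{-1/2})$, so the distance in the quoted result is $o(1)$ with probability tending to one.

As in Lehner (1999), realize $s_i=l_i+l_i^*$ by creation operators on the full Fock space, which satisfy $l_i^*l_j=\delta_{ij}$. Put $L=\sum_iX_i\otimes l_i$. Then $L^*(A\otimes1)L=\mathcal S(A)\otimes1$.

For a unit vector $x$, the covariance matrix of $\tilde Wx$ has norm $O(1/n)$. Hence $\|\mathcal S(A)\|\le Cn^{-1/2}\|A\|_F$ for symmetric $A$. Also $\|\mathcal S(P)\|=O(1/n)$ for a projection $P$ of bounded rank.

The matrices $\mathcal S^j(I)$ are block diagonal, so Lemma 1(c) gives
$$
\|L^j\|^2=\|\mathcal S^j(I)\|\le Cn^{-1/2}\|\mathcal S^{j-1}(I)\|_F\le C(1-\eta)^{2(j-1)}.
$$
Thus $1-L$ has a bounded inverse. If $P$ projects onto the range of $S$, then $\|PL\|^2=\|\mathcal S(P)\|=O(1/n)$. Consequently
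$$
\mathfrak B_{\rm free}(S)=(1-L)^*(1-L)-S=(1-L)^*(I-S)(1-L)+O(n^{-1/2}).
$$

Suppose that $S$ has no eigenvalue in $(1-\eta,1+\eta)$. By the last display and the quoted result, there is $c=c(C,\eta)$ such that w.h.p. $\mathfrak B(S)$ has no eigenvalue in $[-3c,3c]$. If moreover $S\preceq(1-\eta)I$, then w.h.p. $\mathfrak B(S)\succ0$.

Write $S=S_0+S_1$, where $S_1$ is the spectral part of $S$ above one, and let $k=\operatorname{rank}S_1$. Since $\mathfrak B(S_0)$ is positive and bounded w.h.p., $\mathfrak B(S_0+tS_1)$ has exactly $k$ negative eigenvalues at a large constant $t=t_0$. Apply the gap bound on a fixed fine grid of $[1,t_0]$. Eigenvalues are Lipschitz in $t$, so none crosses zero. Hence $\operatorname{neg}\mathfrak B(S)=k$.

Finally, move the eigenvalues of $\tilde N$ lying in $(1-\eta,1+\eta)$ down to $1-\eta$ to get $S^-$, and up to $1+\eta$ to get $S^+$. Then
$$
\mathfrak B(S^+)-cI\preceq\mathfrak B'\preceq\mathfrak B(S^-)+cI,
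$$
which proves the theorem. ∎

## Appendix C. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** A subscript $i$ denotes a row. Let $P_V$ project onto the span of $\mathbf 1$ and the rows of $M$. Since $\operatorname{Cov}(E)\preceq CI/n$, standard Gaussian tail bounds and the Hanson–Wright inequality give, w.h.p. and for fixed $h$,
$$
\|E\|\le C,\qquad \max_i\|E_iP_V\|+\max_{i,j}|E_iT_hE_j^T-\Psi_{h,ij}|\le C\sqrt{\log n/n}.
$$
Hence $X^\circ=\Theta_0(M+E\Pi_0)$, where the diagonal entries of $\Theta_0$ satisfy $\theta_i^{-2}=1+\|M_i\|^2+o(1)$. They are bounded away from zero and infinity.

At most $K$ singular components are deleted. Let $Q$ project onto their right singular vectors. Then
$$
R_i^\circ/\theta_i=E_i\Pi_0+M_i(I-Q)-E_i\Pi_0Q .
$$
Since $\|X^\circ(I-Q)\|\le\mu_n^{-1/2}$, we have $\|M(I-Q)\|\le C\mu_n^{-1/2}$. Condition C3 then gives $\|M_i(I-Q)\|\le C\mu_n^{1/2}$.

A deleted right singular vector has the form $X^{\circ T}u/s$, with $\|u\|=1$ and $s>\mu_n^{-1/2}$. It is therefore within $C\mu_n^{1/2}$ of the range of $P_V$, which gives $\|E_i\Pi_0Q\|\le C\mu_n^{1/2}$.

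It follows that $\max_i\|R_i^\circ/\theta_i-E_i\|\le C\mu_n^{1/2}$. Since $\|E_i\|=1+O(\sqrt{\log n/n})$, this proves the assertion on $\Theta$. It also shows that every entry of $RT_hR^T-\Psi_h$ is $O(\mu_n^{1/2})$.

Put $t=\mu_n^{1/3}$. These entrywise errors are eventually below $t/2$, so
$$
|\hat\Psi_{h,ij}-\Psi_{h,ij}|\le(2t)^{1-q}|\Psi_{h,ij}|^q .
$$
Sum over rows and over columns, using C2 for $h$ and for $-h$. ∎

**Proof of Lemma 4.** Work on the event of Lemma 3. Suppose that $\hat k=k$ and that $Y$ has no singular value in $(b,b')$. By Weyl's inequality, $\|M_k\|\le C_b$, where $C_b$ denotes a constant depending on $b$.

If $k\ge1$ and $b'$ is large, the same inequality shows that $k\le K$ and that $A=\Theta(M-M_k)$ has rank $k$ with $s_k(A)\ge b'/4$. This gives (i).

Let $\Pi$ project away from the column space of $M-M_k$, and let $\Pi'$ project away from its row space and from $\mathbf 1$. We have $\|Y-A\|\le C_b$, and hence $\|\hat\Pi A\|,\|A\hat\Pi'\|\le C_b$. Comparing projections of equal rank, and using $\Theta=I+o(1)$, gives
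$$
\|\hat\Pi-\Pi\|+\|\hat\Pi'-\Pi'\|\le C_b/b'+o(1).
$$
Moreover $\hat\Pi A\hat\Pi'=(\hat\Pi A)A^+(A\hat\Pi')$ has norm at most $C_b/b'$. Therefore
$$
\|\hat\Pi Y\hat\Pi'-M_k-\Pi E\Pi'\|\le C_b/b'+o(1).
$$
These bounds also hold when $k=0$.

Put $N=\mathcal FM_k$ and $W=\mathcal F(\Pi E\Pi')$. The quantities $\mathbb EWW^T$, $\mathbb EW^TW$ and $\operatorname{rad}(W)^2$ are given by the formulas of Section 3.2, with the true $\Psi_h,\Pi,\Pi'$ and with $h_0=\infty$. Each formula is Lipschitz in the operator norms of its finitely many ingredients. The lags beyond $h_0$ contribute $O(1/h_0)$.

So the matrix defining $\hat\nu(\mathcal F)$ differs from $\mathfrak B$ by $O(1/b'+1/h_0)+o(1)$, and the squared radii differ by the same order. Removing $\Pi$ and $\Pi'$ changes each Kronecker factor by a matrix of bounded rank and norm, so $\operatorname{rad}(W)=\operatorname{rad}(\mathcal FE)+o(1)$.

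For large $b'$ and $h_0$ we obtain (ii), together with $|\widehat{\operatorname{rad}}(\mathcal F)-\operatorname{rad}(W)|\le\eta$. To obtain (iii), apply Theorem 2 to each of the at most $r+1$ values of $k$ for which the deterministic conditions $\|M_k\|\le C_b$ and $\operatorname{rad}(W)\le1-\eta$ hold. Its constant $c$ does not depend on $b'$ or $h_0$. ∎

## Appendix D. Proof of Lemma 5

**Step 1: a limit model.** Write $M=\sum_{a\le K}u_aw_a^T$ with bounded vectors $u_a,w_a$. Let $\mathcal A_1$ and $\mathcal A_2$ be the algebras of polynomials in the $\Psi_h$ and in the $T_h$. Both are closed under transposition.

Pass to a subsequence along which $v_K\to v_\infty$ and the following converge for all $A\in\mathcal A_1$ and $B\in\mathcal A_2$:
$$
p^{-1}\operatorname{tr}A,\qquad n^{-1}\operatorname{tr}B,\qquad\langle u_a,Au_b\rangle,\qquad\langle w_a,Bw_b\rangle .
$$
This is possible because there are countably many monomials. Denote the limiting traces by $\tau_1$ and $\tau_2$.

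Complete the formal sums $\sum_aA_au_a$ and $\sum_aB_aw_a$ under the limiting inner products. This gives Hilbert spaces $\mathcal H_1,\mathcal H_2$ on which $\mathcal A_1,\mathcal A_2$ act by bounded operators. It also gives an operator
$$
M_\infty=\sum_au_aw_a^T:\mathcal H_2\to\mathcal H_1
$$
of rank $K$, with $s_K(M_\infty)^2>v_\infty$.

The singular values of a finite sum $\sum_ix_iy_i^T$ are continuous functions of the two Gram matrices. So the singular values of $\mathcal LM$ converge to those of $\mathcal LM_\infty$ for every filter $\mathcal L$. By Lemma 1(a) and C2, $\operatorname{rad}(\mathcal LE)$ also converges, to a limit that we denote by $\operatorname{rad}(\mathcal L)$.

Every polynomial is bounded in norm uniformly in $n$. Continuous functions of symmetric elements can therefore be approximated by polynomials, simultaneously for all $n$ and in $\mathcal H_i$. We use this without further comment.

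**Step 2: a signal that no filter reveals is weak.** We prove the following claim.

*If $N:\mathcal H_2\to\mathcal H_1$ has rank $k$ with $1\le k\le K$, and $\|\mathcal LN\|\le\operatorname{rad}(\mathcal L)$ for every filter $\mathcal L$, then $s_k(N)^2\le v_\infty$.*

Write $N=\sum_ax_ay_a^T$, with both Gram matrices equal to $\operatorname{diag}(s_a(N))$. Put $\|A\|_2=\tau_1(A^TA)^{1/2}$. Apply the hypothesis to the filter $A\otimes I$. Since $\operatorname{Cov}(AE)\preceq Cn^{-1}AA^T\otimes I$,
$$
s_a(N)\|Ax_a\|^2\le\|AN\|^2\le C\|A^TA\|_2 .
$$
Using this for $|A|^{1/2}$ and $|A^T|^{1/2}$, the polar decomposition gives
$$
|\langle x_a,Ax_b\rangle|\le\big\||A^T|^{1/2}x_a\big\|\,\big\||A|^{1/2}x_b\big\|\le C_N\|A\|_2 .
$$
By the Riesz theorem there is a symmetric $k\times k$ array $\Lambda$, with entries in the $\|\cdot\|_2$-completion of $\mathcal A_1$, such that
$$
\langle x_a,Ax_b\rangle=\tau_1(\Lambda_{ba}A). \tag{7}
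$$

The array $\Lambda$ is a limit of squares. To see this, take symmetric polynomial arrays $\Lambda_j\to\Lambda$, with negative parts $\Lambda_j^-\succeq0$. By (7), $\langle\Lambda,\Lambda_j^-\rangle_2\ge0$. Hence
$$
\|\Lambda_j^-\|_2^2=-\langle\Lambda_j,\Lambda_j^-\rangle_2\le\langle\Lambda-\Lambda_j,\Lambda_j^-\rangle_2,
$$
so $\|\Lambda_j^-\|_2\to0$. Approximating the square root of the positive part of $\Lambda_j$ gives symmetric polynomial arrays $G^{(j)}$ with $(G^{(j)})^2\to\Lambda$ in $\|\cdot\|_2$. Construct $H^{(j)}$ from the $y_a$ in the same way.

Let $J_j=\sum_aG_a\otimes H_a$, where $G_a$ and $H_a$ are the block rows of $G^{(j)}$ and $H^{(j)}$. For large $j$ and $n$ this is a scheme of rank $k$. By (7),
$$
\lim_j\lim_nv(J_j)=s_k(N)^2. \tag{8}
$$

Fix $\varepsilon\in(0,1)$, take $\mathcal P=\sum_iA_i\otimes B_i$ from (2), and consider the filter $\mathcal L_j=J_j^*\mathcal P$. Then
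$$
\mathcal L_jN=\sum_{i,a,b}(G_b^TA_ix_a)(H_b^TB_iy_a)^T,\qquad
J_j^*\mathcal PJ_j=\sum_{i,a,b}G_b^TA_iG_a\otimes H_b^TB_iH_a .
$$
By (7), the Gram matrix of the vectors $G_b^TA_ix_a$ has entries
$$
\tau_1\big(\Lambda_{a'a}A_i^T[(G^{(j)})^2]_{bb'}A_{i'}\big).
$$
The Gram matrix of the matrices $G_b^TA_iG_a$, divided by $p$, converges as $n\to\infty$ to the same expression with $\Lambda$ replaced by $(G^{(j)})^2$. As $j\to\infty$, these two Gram matrices have the same finite limit. The same is true of the right-hand factors. By Lemma 1(a),
$$
\lim_j\|\mathcal L_jN\|=\lim_j\lim_n\frac{\|J_j^*\mathcal PJ_j\|_\star}{\sqrt{np}}=:\xi .
$$

By (2), $\mathcal P\mathcal C\mathcal P\preceq(1+\varepsilon)^2\mathcal C^{-1}$ and $\mathcal C^{-1}\preceq(1-\varepsilon)^{-1}\mathcal P$. Since $\operatorname{Cov}(\mathcal L_jE)=n^{-1}J_j^*\mathcal P\mathcal C\mathcal PJ_j$, the hypothesis and Lemma 1(b) give
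$$
\xi^2\le\limsup_j\operatorname{rad}(\mathcal L_j)^2\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\sqrt\rho\;\xi .
$$
Consequently
$$
\limsup_j\limsup_n\kappa(J_j)\le\frac{\xi}{(1-\varepsilon)\sqrt\rho}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2 .
$$
Together with (1) and (8), this proves the claim on letting $\varepsilon\to0$.

**Step 3: the filters reveal all of $M_\infty$.** Call $(\mathcal L,x,y)$ *visible* if $x\in\mathcal H_1^d$ and $y\in\mathcal H_2^{d'}$ are paired unit singular vectors of $\mathcal LM_\infty$ with singular value above $\operatorname{rad}(\mathcal L)$.

Let $\mathcal X$ be the closed span of the vectors $Ax_i$, where $A\in\mathcal A_1$ and $x_i$ is a component of the vector $x$ of a visible triple. Define $\mathcal Y\subset\mathcal H_2$ in the same way. These subspaces and their orthogonal complements are invariant under the algebras.

We show that $M_\infty\mathcal Y\subset\mathcal X$. Take a visible triple with singular value $\sigma$, and any column $Q$ of $d'$ elements of $\mathcal A_2$. Append a block row to the filter:
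$$
\mathcal L_tX=\begin{pmatrix}\mathcal LX\\ tXQ^T\end{pmatrix}.
$$
Then $\operatorname{rad}(\mathcal L_t)\to\operatorname{rad}(\mathcal L)$ as $t\to0$. Let $y_t$ be the projection of $y$ onto the right singular vectors of $\mathcal L_tM_\infty$ with singular values in a small fixed neighbourhood of $\sigma$.

As $t\to0$, $y_t\to y$. For small $t$, $(\mathcal L_tM_\infty)y_t$ is a linear combination of visible left singular vectors. Its last component $tM_\infty Q^Ty_t$ therefore lies in $\mathcal X$. Dividing by $t$ and passing to the limit gives $M_\infty Q^Ty\in\mathcal X$. Hence $M_\infty\mathcal Y\subset\mathcal X$, and by symmetry $M_\infty^T\mathcal X\subset\mathcal Y$.

Thus $M_\infty=N_1\oplus N_2$, with $N_1:\mathcal Y\to\mathcal X$ and $N_2:\mathcal Y^\perp\to\mathcal X^\perp$. By invariance, $\mathcal LM_\infty=\mathcal LN_1\oplus\mathcal LN_2$ for every filter.

Suppose that $N_2\neq0$. Its nonzero singular values are among those of $M_\infty$, so their squares exceed $v_\infty$. By Step 2, some filter has $\|\mathcal LN_2\|>\operatorname{rad}(\mathcal L)$. The leading singular vectors of $\mathcal LN_2$ then form a visible triple whose components lie in $\mathcal X^\perp$ and $\mathcal Y^\perp$. This contradicts the definition of $\mathcal X$. Hence $N_2=0$, and $N_1$ has rank $K$.

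**Step 4: the pair of filters.** By Step 3 and density, there are $\xi_1,\dots,\xi_K$ and $\zeta_1,\dots,\zeta_K$ in the algebraic spans defining $\mathcal X$ and $\mathcal Y$ such that
$$
\langle\xi_a,M_\infty\zeta_b\rangle=\delta_{ab}.
$$
Only finitely many visible triples are involved. Scale each of their filters so that its singular value is one, and take the block-diagonal sum. By Lemma 1(c), this gives a single visible triple $(\mathcal L^0,x,y)$ with singular value one. For suitable polynomial columns $P_a$ and $Q_b$, it satisfies $\xi_a=P_a^Tx$ and $\zeta_b=Q_b^Ty$.

Let $\mathcal L^1$ be the block-diagonal sum of $K$ copies of $\mathcal L^0$, so that $\operatorname{rad}(\mathcal L^1)<1$. Stack the $P_a$ into a column $P$, and the $Q_b$ into a column $Q$. Write $x^{[a]}$ and $y^{[a]}$ for $x$ and $y$ placed in the $a$th copy. These are $K$ orthonormal singular pairs of $\mathcal L^1M_\infty$ with singular value one, and
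$$
\langle x^{[a]},PM_\infty Q^Ty^{[b]}\rangle=\delta_{ab}.
$$

Pass to symmetric dilations. The compression of the perturbation $PM_\infty Q^T$ to the eigenspace of the eigenvalue one has at least $K$ eigenvalues that are at least one. By first-order perturbation theory, for small $t>0$,
$$
\nu\big((\mathcal L^1+tP\otimes Q)M_\infty;\,1+t/2\big)\ge\nu(\mathcal L^1M_\infty;1)+K ,
$$
and the perturbed filter still has radius below one.

Take
$$
\mathcal L=\frac{\mathcal L^1}{1+t/4},\qquad \mathcal L'=\frac{\mathcal L^1+tP\otimes Q}{1+t/4}.
$$
The inequalities of the lemma hold in the limit model for some $\theta>0$. After halving $\theta$, they survive a small change of the coefficients to rational values. By Step 1, they then hold for all large $n$ along the subsequence. ∎
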